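# How Adaptive Must Exploration Be in Decoupled Multi-Armed Bandits?

Claude

*Autonomous unpublished manuscript*

## Abstract

In a decoupled bandit problem, the learner collects the reward of one arm while observing another. Avner, Mannor and Shamir (2012) showed that this helps when rewards are piecewise stationary with few good arms, and that a fixed query distribution can forfeit the gain. We determine the minimax regret of their setting up to constant factors, for every number of arms $k$, horizon $T$, number of epochs $S\ge2$, and number $U$ of allowed updates to the query distribution. With one good arm per epoch, the optimal regret is of order $S(k+\log(T/S))$, and attaining it can take order $T\log^*k/k$ updates even if the rewards change only once. With $m\ge2$ good arms there are two further terms, $\sqrt{ST}$ and $(1-U/S)_+^{1+1/(2m)}\sqrt{kST}$. The upper bounds hold together with the usual adversarial guarantee.

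## 1. Introduction

A radio that senses one channel while transmitting on another does not pay for exploration. It must still decide where to listen, and how often to reconsider that decision. Avner, Mannor and Shamir (2012), henceforth AMS, modeled this as a bandit problem in which the queried arm may differ from the played arm.

Their main example splits the horizon into $S$ stationary epochs. In each epoch, a constant number of good arms beat all the others by a constant gap. AMS prove three results about it:

- Their algorithm has regret $\tilde O(\sqrt S\max\{k^{2/3}T^{1/3},\sqrt T\})$ (AMS Thm. 4).
- Standard bandit algorithms suffer $\Omega(\sqrt{kT})$ (AMS Thm. 5).
- With two good arms, so does any decoupled algorithm with a fixed query distribution (AMS Thm. 6).

Their algorithm updates its query distribution in every round, while their last lower bound allows no updates at all. This leaves open both the optimal regret and the amount of adaptivity it requires.

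We answer both questions. Write $\log x=\max\{1,\ln x\}$, let $\log^{(j)}$ be its $j$-th iterate, and let $\log^*x$ be the least $j\ge1$ with $\log^{(j)}x=1$. For a budget of $U$ updates, define

$$b=\frac{T}{U+S},\qquad \phi=\Big(1-\frac US\Big)_+,\qquad \Psi_k(b)=\min_{j\ge1}\big\{k\log^{(j)}b+(j-1)b\big\}.$$

We prove that with at most $m$ good arms per epoch, the minimax regret is of order

$$\min\Big\{T,\;\; S\Big[\log\frac TS+\Psi_k(b)\Big]+\mathbf 1_{m\ge2}\Big[\sqrt{ST}+\phi^{1+\frac1{2m}}\sqrt{kST}\Big]\Big\}.\tag{1}$$

No logarithmic factors are hidden. The first bracket is the cost of noticing new good arms, and the second is the cost of comparing them. The main consequences are these.

- **The optimal rate.** For $m\ge2$ and unlimited updates, the regret is $\Theta(\min\{T,\sqrt{ST}+Sk\})$. At $S=2$ and $T=k^2$, this improves the AMS bound from $k^{4/3}$ to $k$.
- **A limit on the AMS bound.** No algorithm satisfies that bound for all $S$. At $T=k^4$ and $S=k^3$ it reads $\tilde O(k^{7/2})$, while the truth is $\Theta(k^4)$. The mixing parameter of their algorithm exceeds one there, so their theorem carries an implicit restriction on $S$.
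- **Noticing takes many updates.** Let $m=1$ and $k\ln k\le T/S\le e^k$. For large $k$, the optimal regret $O(Sk)$ is attainable exactly when $U=\Omega(T\log^*k/k)$.
- **Comparing takes about one update per epoch.** The second bracket falls from $\sqrt{kST}$ to $\sqrt{ST}$ as $U$ approaches $S$. The exponent of this transition, $1+1/(2m)$, depends on the number of good arms.

All proofs are in the appendix.

**Related Work.** Yu and Mannor (2009) obtained logarithmic regret for piecewise stationary bandits with side observations. Rouyer and Seldin (2020), Jin et al. (2023) and Kim et al. (2026) give decoupled algorithms whose regret is independent of $T$ when a unique best arm never changes. Lu et al. (2024) use an extra query to get regret $\tilde O(\sqrt{k|I|})$ on every interval $I$, a bound that does not exploit a gap. Batched bandits (Perchet et al., 2016) restrict the adaptivity of the plays, which are unrestricted here.

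Two earlier results are closest to the first bracket of (1). Xu et al. (2021) show that adaptive sampling makes the number of streams enter the detection delay additively, for one change between known distributions. Agarwal et al. (2017) identify a best arm in $j$ batches with $O(k\log^{(j)}k)$ samples, and show that linear sample complexity takes order $\log^*k$ batches. We use their elimination idea. Our lower bound must also handle an unknown change time, and a learner who saves its updates until it suspects a change.

The prior behind the exponent $1+1/(2m)$ is a discrete version of a prior from the game of googol (Ferguson, 1989; Gnedin, 1994). To our knowledge, the tradeoff in $U$ is new.

## 2. Problem Setting

Fix an integer $m\ge1$ and a gap $\Delta\in(0,1/4]$. As in AMS, both are constants. The notation $O,\Omega,\Theta$ and the sufficiently large constants $C$ depend only on them. Throughout, $k>m$ and $T\ge S\ge2$.

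An *instance* partitions $[T]$ into at most $S$ intervals, called epochs. The reward vectors $\mathbf g(t)\in[0,1]^k$ are independent, and identically distributed within each epoch. Their means are $\mu_i(t)$. Each epoch has a nonempty set $G$ of at most $m$ *good* arms, with $\mu_i\ge\mu_j+\Delta$ for all $i\in G$ and $j\notin G$. We fix a best arm $i^*$ in each epoch. Epochs may be arbitrarily short.

In round $t$, the learner picks an arm $i_t$ and a query distribution $\mathbf q(t)$. An arm $j_t\sim\mathbf q(t)$ is then drawn with fresh randomness, and the learner sees only $j_t$ and $g_{j_t}(t)$. An *update* is a round $t\ge2$ with $\mathbf q(t)\ne\mathbf q(t-1)$. The learner knows $k,T,S,m,\Delta$, and may make at most $U$ updates, at times of its choosing. Its regret is

$$R=\mathbb E\sum_{t=1}^T\Big(\max_i\mu_i(t)-\mu_{i_t}(t)\Big).$$

AMS compare instead with the best realized sequence of $S$ actions. There are at most $(kT)^S$ such sequences, so by Hoeffding's maximal inequality the expectation of their regret lies between $R$ and $R+\sqrt{ST\ln(kT)}$.

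## 3. Basic Algorithm and Results

For $A,B\subseteq[k]$, let $Q(A,B)$ be the equal mixture of the uniform distributions on $[k]$, $A$ and $B$, where an empty set is replaced by $[k]$. We call the three components *streams*. The learner can label each query with its stream, by sampling the label from its conditional law given $j_t$. An arm's *estimate* from a stream is the average of its rewards observed in that stream, or zero if there are none.

Time is cut into blocks of $D$ rounds. Using the $[k]$-stream in block $r$, define:

- $C_r$, the $m$ arms with the highest estimates;
- $H_r$, the arms whose estimate is within $\Delta/2$ of the highest.

The algorithm keeps a short list $W$ of arms. When $m\ge2$, it plays by the *gradient rule*, a form of online gradient ascent (Zinkevich, 2003). It draws $i_t\sim\mathbf p$, and then replaces $\mathbf p$ by the Euclidean projection of $\mathbf p+\eta\hat{\mathbf g}(t)$ onto the simplex, where

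$$\hat g_i(t)=g_i(t)\,\mathbf 1_{j_t=i}\,\mathbf 1_{i\in W}\,/\,q_i(t).$$

> **Algorithm 1: Few updates**
>
> Set $D=\lceil Ck\log(T/S)\rceil$, $W=V=[m]$ and $F=[k]$. In each block $r$:
>
> 1. Query from $Q(F,V)$.
> 2. If $m=1$, play the arm in $W$. Otherwise use two copies of the gradient rule: one while the latest revision was skipped, and one at all other times.
> 3. At the end of the block, if $r\ge2$ and $H_{r-1}\not\subseteq W$, *revise* the list to $W=C_r$. Then either *install* the revision, setting $V=W$ and possibly redrawing $F$, or *skip* it, leaving $F$ and $V$ unchanged.
>
> After $U$ updates, the query distribution is frozen.

Step 3 decides whether to revise using one block, and chooses the new list using the next. This limits the algorithm to one revision per epoch, apart from estimation errors.

When $U<S$, some revisions must be skipped. Skipping a random fraction $\phi$ of them would cost about $\phi\sqrt{kST}$. It is better to guess in advance. If $F$ contains each arm with probability $\theta=\phi^{1/m}$, then it contains the entire next list with probability $\phi$. Skipping exactly those revisions leaves the listed arms queried at a rate of about $1/(\theta k)$ instead of $1/k$. Appendix A.1 gives a skipping rule that implements this within a hard budget.

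**Theorem 1.** *Let $T\ge Sk$ and $U\ge0$. With the skipping rule and step sizes of Appendix A.1, Algorithm 1 has regret*

$$O\Big(Sk\log\frac TS+\mathbf 1_{m\ge2}\Big[\sqrt{ST}+\phi^{1+\frac1{2m}}\sqrt{kST}\Big]\Big).$$

## 4. Frequent Updates Speed Up Detection

Algorithm 1 estimates all $k$ arms with high confidence, which produces the product $k\log(T/S)$. With more updates, the learner can screen the arms with low confidence and reserve high confidence for the listed ones.

> **Algorithm 2: Many updates**
>
> Input: a block length $D$ and a mode, either *lazy* or *eager with $j$ stages*. Set $W=[m]$. In each block $r$:
>
> 1. In lazy mode, query from $Q([k],W)$ and compute $C_r,H_r$ as before.
> 2. In eager mode, start with $A_1=[k]$. In stage $s$, query from $Q(A_s,W)$, and let $A_{s+1}$ be the $k_{s+1}$ arms with the highest estimates from the $A_s$-stream. Set $C_r=A_{j+1}$, where $k_{j+1}=m$.
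> 3. Let $K_r$ be the $m$ arms of $W$ with the highest estimates from the block's $W$-stream.
> 4. Revise the list to $K_r\cup C_r$. In lazy mode, do so only if $r\ge2$ and $H_{r-1}\not\subseteq W$.
>
> During block $r$, play the arm in $K_{r-1}$ if $m=1$ (with $K_0=\{1\}$), and use the gradient rule otherwise. After $U$ updates, the query distribution is frozen.

Lazy mode corresponds to $j=1$ in the definition of $\Psi_k$, and eager mode to $j\ge2$.

**Theorem 2.** *Let $U\ge2S$. With the parameters of Appendix A.2, Algorithm 2 has regret*

$$O\Big(S\Big[\log\frac TS+\Psi_k(b)\Big]+\mathbf 1_{m\ge2}\sqrt{ST}\Big).$$

The AMS algorithm also copes with arbitrary rewards. That property can be added here without any further updates.

**Theorem 3.** *The plays of either algorithm can be modified, leaving its queries unchanged, so that both of the following hold. Its regret on every instance grows by at most $1$. On every fixed reward sequence in $[0,1]^k$, its expected regret against the best sequence of $S$ actions is $O(\sqrt{kST\log(kT)})$.*

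## 5. The Necessity of Updating the Query Distribution

Our lower bounds hold even if the budget is enforced only in expectation. Call a learner *$U$-limited* if its expected number of updates is at most $U$ on every instance.

**Theorem 4.** *Every $U$-limited learner has, on some instance with one good arm per epoch, regret*

$$\Omega\Big(\min\Big\{T,\;S\Big[\log\frac TS+\Psi_k(b)\Big]\Big\}\Big).$$

A learner can concentrate its queries on a changed arm only in proportion to the evidence it already has. Each update therefore raises that arm's likelihood ratio by at most one exponentiation. Until the ratio is large, the learner also cannot tell that anything has changed, so it updates no faster than it does in quiet periods.

**Theorem 5.** *If $m\ge2$, every $U$-limited learner has, on some instance, regret*

$$\Omega\Big(\min\Big\{T,\;\sqrt{ST}+\phi^{1+\frac1{2m}}\sqrt{kST}\Big\}\Big).$$

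The difficulty is that the learner chooses which epochs to leave without an update after seeing some data. Under a two-level prior, it could choose the epochs in which a frequently queried arm has the higher mean, since that arm is then certainly optimal. Our prior removes this option. Except on a rare boundary event, knowing $m-1$ of the good means exactly leaves a constant chance that the last one is above their maximum, and a constant chance that it is below.

**Corollary 6.** *For all $k>m$, $T\ge S\ge2$ and integers $U\ge0$, the minimax regret is within constant factors of (1). This holds whether the budget is enforced surely or in expectation.*

## 6. Discussion

Updating the query distribution serves two purposes, with very different requirements. Comparing good arms at the optimal rate takes about one update per epoch. Noticing a new good arm at the optimal rate takes continual updating, most of it while nothing is changing. For example, let $m=1$, fix $k$, $S$ and $a\in(0,1)$, and allow $U=T^{1-a}$ updates. For large $T$ the regret is still $\Omega(aSk\log T)$, within a factor $O(1/a)$ of what uniform querying achieves.

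Several questions remain. We have not determined the sharp dependence on $m$ and $\Delta$, and our algorithms use both parameters. Our guarantees hold in expectation, whereas those of AMS hold with high probability. The optimal tradeoff between the update budget and the confidence level is open.

## A. Appendix

### A.1. Proof of Thm. 1

We start with three lemmas. Call an estimate *accurate* if its error is less than $\Delta/4$.

**Lemma 1.** *Suppose a stream is uniform on a set $A$ for $n$ rounds within one epoch. Given the past, the resulting estimate of any $i\in A$ is inaccurate with probability at most $2\exp(-\kappa n/|A|)$, where $\kappa=\Delta^2/48$.*

*Proof.* The number $N$ of samples is binomial with parameters $n$ and $1/(3|A|)$. By Hoeffding's inequality, the probability is at most

$$2\,\mathbb E e^{-N\Delta^2/8}\le2\exp\Big(-\frac{n(1-e^{-\Delta^2/8})}{3|A|}\Big)\le 2e^{-\kappa n/|A|}.\qquad\square$$

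Call a round a *miss* if the current epoch's $i^*$ is not in $W$.

**Lemma 2.** *Run a copy of the gradient rule on a set $\mathcal T$ of rounds, where membership is determined before each round. Suppose that $\mathcal T$ meets at most $\sigma$ epochs in expectation, and that $\mathbb E\sum_{t\in\mathcal T}\sum_{i\in W}1/q_i(t)\le v$. With $\eta=\sqrt{2\sigma/v}$, the regret on $\mathcal T$ is at most $\sqrt{2\sigma v}$ plus the expected number of misses in $\mathcal T$.*

*Proof.* Projection onto the simplex does not increase the distance to $\mathbf e_{i^*}$, and the squared distance is at most $2$. Telescoping over the rounds of $\mathcal T$ in one epoch gives

$$\sum_t\langle\mathbf e_{i^*}-\mathbf p(t),\hat{\mathbf g}(t)\rangle\le\frac1\eta+\frac\eta2\sum_t\|\hat{\mathbf g}(t)\|_2^2.$$

Given the past, $\mathbb E\|\hat{\mathbf g}\|_2^2\le\sum_{i\in W}1/q_i$ and $\mathbb E\hat g_i=\mu_i\mathbf 1_{i\in W}\le\mu_i$. Hence

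$$\mu_{i^*}-\langle\mathbf p,\boldsymbol\mu\rangle\le\mathbb E\langle\mathbf e_{i^*}-\mathbf p,\hat{\mathbf g}\rangle+\mathbf 1_{i^*\notin W}.$$

Sum over epochs and take expectations. $\square$

Call a block *clean* if it is complete and lies within one epoch. A clean block is *faulty* if some estimate from its $[k]$-stream is inaccurate. Let $X$ be the number of faulty blocks.

**Lemma 3.** *Suppose the list is revised after block $r\ge2$ exactly when $H_{r-1}\not\subseteq W$, and the revised list contains $C_r$. Then there are at most $S+X$ revisions. Moreover, if blocks $r-1$ and $r$ are clean, nonfaulty and in the same epoch, then $i^*\in W$ after block $r$.*

*Proof.* In a clean nonfaulty block, accuracy and the gap give

$$i^*\in H_r\subseteq G\subseteq C_r.\tag{2}$$

This proves the second claim, whether or not a revision occurs.

For the first claim, assign each revision to the epoch containing the first round of its block. Suppose consecutive revisions, after blocks $r<r'$, are assigned to the same epoch. Then blocks $r,\dots,r'-1$ lie in that epoch, and $H_{r'-1}\not\subseteq C_r$. By (2), one of these blocks is faulty. These ranges of blocks are disjoint for different consecutive pairs. $\square$

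**The list.** We first analyze the algorithm without freezing. Since $k\le T/S$, Lemma 1 and a union bound show that a clean block is faulty with probability at most $(S/T)^3$. Thus $\mathbb EX\le S^3/T^2\le S$.

By Markov's inequality and Lemma 3, with probability at least $1-S/T$ there are at most

$$S'=S+\lfloor S^2/T\rfloor$$

revisions. All but at most $3S$ blocks lie in a single epoch together with their two predecessors. Lemma 3 therefore bounds the expected number of misses by $3SD+2T(S/T)^3=O(SD)$.

**The skipping rule.** Let $d=(S'-U)_+$ and $\pi=\min\{1,256d/S\}$. If $d=0$, install every revision. If $d>S/128$, skip every revision, so that $F=[k]$ throughout.

Otherwise, let $h\ge0$ be the largest integer with $128d\,2^h\le S$. Then $2^{-h}\le\pi$. Arrange the revisions in consecutive pairs, and the pairs in consecutive groups $s=0,\dots,h$, where group $s$ has $32d\,2^{h-s}$ pairs. The groups account for fewer than $S$ revisions. Treat each pair in group $s$ as follows.

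- Install the first revision. With it, draw a fresh set $F$ containing each arm independently with probability $\theta_s=2^{(s-h)/m}$.
- Skip the second revision if its list is contained in $F$, and install it otherwise.

Once a group ends with at least $d$ skips, install all later revisions.

The lists depend only on the $[k]$-stream, so they are independent of the randomness used to draw the sets $F$. Condition on the lists and their revision times. If there are fewer than $S'$ revisions, pad the sequence with dummy lists.

If group $s$ is used, its number of skips is binomial with mean $32d$. By Chebyshev's inequality, this number is below $d$ with probability at most $32d/(31d)^2\le1/30$. Hence group $s$ is used with probability at most $30^{-s}$. Group $h$ has $\theta_h=1$ and cannot fail. In all three cases of the rule, at most $U$ of the first $S'$ revisions are therefore installed.

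Also, in all three cases, each revision satisfies

$$\Pr(\text{skipped})\le\pi,\qquad \mathbb E\big[|F|\,\mathbf 1_{\text{skipped}}\big]\le m\pi+k\pi^{1+1/m}.\tag{3}$$

This is immediate in the first two cases. In the third, the two quantities are at most $30^{-s}\theta_s^m$ and $30^{-s}\theta_s^m(m+k\theta_s)$, and (3) follows from $2^{1+1/m}\le30$.

**The regret.** For $m=1$, the regret is at most the expected number of misses. Now let $m\ge2$.

When the latest revision was not skipped, $W=V$ and $\sum_{i\in W}1/q_i\le3m^2$. By Lemma 2, these rounds contribute $O(\sqrt{ST})$ besides the misses.

In the remaining rounds $W\subseteq F$, so $\sum_{i\in W}1/q_i\le3m|F|$. Epoch boundaries and revisions cut time into at most $2S+X$ intervals. By (3), Lemma 2 applies with

$$\sigma=3\pi S,\qquad v=3mT\big(m\pi+k\pi^{1+1/m}\big).$$

These rounds contribute $O(\sqrt{ST}+\pi^{1+1/(2m)}\sqrt{kST})$ besides the misses. Since $\pi\le256(\phi+S/T)$ and $S/T\le1/k$, this has the claimed order.

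Finally, freezing changes the run with probability at most $S/T$, so it adds at most $S$ to the regret. $\blacksquare$

### A.2. Proof of Thm. 2

We first specify the stages, following the idea of Agarwal et al. (2017).

**Lemma 4.** *For every $j\ge1$, there is a schedule with at most $j$ stages and total length $O(k\log^{(j)}k)$ such that, in a clean block, $G\subseteq C_r$ with conditional probability at least $3/4$. This remains true if the last stage is lengthened.*

*Proof.* We may assume $j\le\log^*k$. Let $\ell_s=\log^{(j-s+1)}k$ for $s\le j$, and let $\ell_{j+1}=k$. Then $\ell_{s+1}\le e^{\ell_s}$ for all $s\le j$, and $\ell_{s+1}=e^{\ell_s}\ge2\ell_s$ for $2\le s\le j$. In particular, $\sum_{s\le j}1/\ell_s\le3$.

Set $k_1=k$ and $k_s=\max\{m,\lceil k/\ell_s^2\rceil\}$ for $s\ge2$. Give stage $s$ length $\lceil Ck_s\ell_s\rceil$. The total length is

$$O\Big(k\ell_1+\sum_{s=2}^j(m\ell_s+k/\ell_s)\Big)=O(k\ell_1).$$

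By Lemma 1, each estimate in stage $s$ is inaccurate with probability at most $p_s=e^{-3\ell_s}/(24m)$. A good arm is eliminated only if some good arm's estimate is inaccurate, or at least $k_{s+1}-m+1\ge k/(m\ell_{s+1}^2)$ other estimates are. By Markov's inequality, this has probability at most

$$mp_s+mp_s\ell_{s+1}^2\le e^{-\ell_s}/12.$$

These probabilities sum to at most $1/4$. $\square$

**Parameters.** If $b\ge\sqrt k$ and $j=1$ attains the minimum in $\Psi_k(b)$, use lazy mode with $D=\lceil C(k\log b+\log(T/S))\rceil$. Otherwise use eager mode with

$$D=\big\lceil C\big(k\log^{(j)}k+jb+\log(T/S)\big)\big\rceil.$$

If $b\ge\sqrt k$, take $j\ge2$ to be the minimizer, and note that $\log^{(j)}k\le2\log^{(j)}b$. If $b<\sqrt k$, take $j=\log^*k$, and note that $jb=O(k)$ and $\Psi_k(b)\ge k$.

In every case $D=O(\log(T/S)+\Psi_k(b))$. We may assume $D\le T$, since otherwise the claimed bound is trivial.

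**The budget.** Eager mode makes at most $2jT/D\le T/(2b)\le U$ updates, so it is never frozen prematurely.

In lazy mode $k\le b^2$, so clean blocks are faulty independently, each with probability at most $\delta=1/(25b^2)$. Put $u=U-S+1$, so that $T=b(U+S)\le3bu$. By Lemma 3, the unfrozen algorithm exceeds its budget with probability at most

$$\Pr(X\ge u)\le(eT\delta/u)^u\le(3b)^{-u}\le\frac1{3bu}\le\frac1T.$$

Freezing thus costs at most $1$, and we ignore it from now on.

**The regret.** Since $|W|\le2m$, Lemma 1 shows that all $W$-stream estimates in a clean block are accurate, except with conditional probability $S/T$. When they are accurate, $i^*\in W$ implies $i^*\in K_r$, so $i^*$ stays listed.

Whatever the current list is, $i^*$ is listed after two more clean blocks of its epoch with conditional probability at least $1/2$. This follows from Lemma 3 in lazy mode and from Lemma 4 in eager mode.

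Let $a_r$ be the probability that $i^*\notin W$ during the $r$-th clean block of an epoch. We have shown that $a_{r+2}\le a_r/2+2S/T$, and hence

$$a_r\le2^{-\lfloor(r-1)/2\rfloor}+4S/T.$$

Each epoch has at most $2D$ rounds outside clean blocks. The expected number of misses is therefore $O(SD)$.

For $m\ge2$, apply Lemma 2 with $\sigma=S$ and $v=12m^2T$. For $m=1$, the arm played in clean block $r+1$ is suboptimal with probability at most $a_r+S/T$, so the regret is $O(SD)$. $\blacksquare$

### A.3. Proof of Thm. 3

We use the asymmetric combination of Even-Dar et al. (2008) and Sani et al. (2014). Assume $T\ge k\ln(kT)$, since otherwise no modification is needed. Both algorithms have $q_i(t)\ge1/(3k)$, and their queries do not depend on their plays. Let $\mathbf p(t)$ be the original play distribution.

Run exponential weights over the at most $(kT)^S$ comparator sequences, with loss estimates $\hat\ell_i=(1-g_i)\mathbf 1_{j_t=i}/q_i$. Let $\mathbf p'(t)$ be the induced distribution on arms. For nonnegative losses and step size $\lambda$, the standard bound on the estimated regret is

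$$\frac{S\ln(kT)}{\lambda}+\frac\lambda2\sum_{t,i}p_i'(t)\hat\ell_i(t)^2.$$

The sum has expectation at most $3kT$. For a suitable $\lambda$, the expected regret of $\mathbf p'$ is thus at most $\sqrt{6kST\ln(kT)}$.

Let $z_t=(p'_{j_t}(t)-p_{j_t}(t))\,g_{j_t}(t)/q_{j_t}(t)$. This is an unbiased estimate of the advantage of $\mathbf p'$ over $\mathbf p$, with $|z_t|\le3k$ and $\mathbb Ez_t^2\le6k$. Set

$$\eta=\tfrac16\sqrt{\ln(kT)/(kT)}\le\tfrac1{6k},\qquad w_1=\eta,\qquad w_{t+1}=w_t(1+\eta z_t).$$

Play from $\mathbf p'(t)$ with probability $\alpha_t=w_t/(1+w_t)$, and from $\mathbf p(t)$ otherwise. Then $1+w_{t+1}=(1+w_t)(1+\eta\alpha_tz_t)$. Since $x-x^2\le\ln(1+x)\le x$ for $|x|\le1/2$,

$$\sum_t\alpha_tz_t\ge\frac{\ln(1+w_{T+1})}\eta-1\ge\max\Big\{0,\;\sum_tz_t-\eta\sum_tz_t^2-\frac{\ln(1/\eta)}\eta\Big\}-1.$$

In expectation, the combination loses at most $1$ relative to $\mathbf p$, and $O(\sqrt{kT\log(kT)})$ relative to $\mathbf p'$. $\blacksquare$

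### A.4. Proof of Thm. 4

Let $P=\lfloor S/2\rfloor$ and $L=\lfloor T/P\rfloor$. Then $P\ge S/3$, $L\ge T/S\ge b$ and $PL\ge T/2$. With $c=10^{-4}$, set

$$D=\big\lfloor c\min\{L,\max\{\log L,\Psi_k(b)\}\}\big\rfloor.$$

It suffices to prove a lower bound of $\Omega(S\max\{1,D\})$.

If $D=0$, use $S$ epochs. In each, a random one of the first two arms has reward $1$, and all other arms have reward $0$. The first round of each epoch costs at least $1/2$. From now on, assume $D\ge1$.

**The prior.** We repeat a version of the instance in AMS Thm. 5, which builds on Garivier and Moulines (2011). There are $P$ independent periods of $L$ rounds. Each contains $N=\lfloor L/D\rfloor\ge L/(2D)$ disjoint windows of $D$ rounds.

Rewards are Bernoulli. At the start of a period, arm $1$ has mean $1/2$ and the other $K=k-1$ arms have mean $1/4$. With probability $1/2$, nothing changes in the period. Otherwise, at the start of a uniformly random window, a uniformly random arm $a\ne1$ moves to mean $3/4$ for the rest of the period. Leftover rounds extend the last epoch. There are at most $S$ epochs.

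**Reduction to one window.** For a given period, let $\mathbb P_0$ be the law conditioned on no change in that period. Summed over the periods, the $\mathbb P_0$-expected numbers of updates total at most $2U$. So in at least half of the periods this expectation is at most $4U/P\le8L/b$. We show that each such period contributes regret at least $D/64$.

If the $\mathbb P_0$-expected number of plays of arms other than $1$ is at least $D$, the period contributes at least $D/8$. Assume it is less than $D$.

For a window, let $Y$ count the updates after its first round. Let $E_1$ be the event that at least half of the window's plays are not arm $1$. By Markov's inequality, at least half of the windows satisfy both

$$\mathbb E_0Y\le64D/b,\qquad \mathbb P_0(E_1)\le8/N\le16D/L\le16c.\tag{4}$$

Fix such a window. Let $\mathbb P_a$ be the law when arm $a$ changes at its start, and let $\bar{\mathbb P}=K^{-1}\sum_{a\ne1}\mathbb P_a$. We claim that

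$$\bar{\mathbb P}(E_1)\le1/2.\tag{5}$$

Given (5), a change at this window costs at least $D/16$, and so the period contributes at least $D/64$.

Let $\Lambda_a$ be the likelihood ratio process of $\mathbb P_a$ to $\mathbb P_0$. It equals $1$ at the start of the window. It changes only when $a$ is queried, and then by a factor of at most $3$. We prove (5) in three cases.

**Case 1: $D\le c\log L$.** Since $L\ge1/c$, we have $\bar{\mathbb P}(E_1)\le3^D\cdot16D/L\le16c\ln L/\sqrt L<1/2$.

**Case 2: $D\le K/4$.** The laws $\mathbb P_a$ and $\mathbb P_0$ agree until $a$ is queried in the window. Hence $\bar{\mathbb P}(E_1)\le\mathbb P_0(E_1)+D/K<1/2$.

**Case 3: $K/4<D\le c\Psi_k(b)$.** Let $j=\lceil640D/b\rceil$ and $E=E_1\cup\{Y\ge j\}$. By (4) and $L\ge b$,

$$\mathbb P_0(E)\le16c+1/10,\qquad\mathbb P_0(E)\le80D/b.\tag{6}$$

Define $\ell_s=\log^{(j-s+1)}b$ for $s\le j$, and $\ell_{j+1}=b$. Since $(j-1)b<640D$, we have $D\le c(k\ell_1+640D)$. Therefore

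$$D/K\le4c\,\ell_1.\tag{7}$$

In particular $\ell_1>1/(16c)$, so $\ell_{s+1}=e^{\ell_s}\ge2\ell_s$ for all $s\le j$.

Split the window into stages at its updates. Stop observing when the window ends or stage $j+1$ is about to begin. The event $E$ is determined by then.

At the start of each stage, draw in advance, from the current distribution, a query for every remaining round of the window. Use these draws until the next update. We include them in our filtration without showing them to the learner. This changes neither the law of the process nor the likelihood ratios.

Call an arm *heavy* in stage $s$ if it appears more than $\ell_s/9$ times among that stage's draws. At most $9D/\ell_s$ arms are heavy in stage $s$. If $a$ is not heavy in stages $1,\dots,s$, then throughout those stages

$$\Lambda_a\le3^{(\ell_1+\dots+\ell_s)/9}\le e^{\ell_s/4}=\ell_{s+1}^{1/4}.\tag{8}$$

Change measure at the start of the first stage in which $a$ is heavy. By (7) and (8),

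$$\frac1K\sum_a\mathbb P_a(a\text{ is ever heavy})\le\frac{9D}K\Big(\frac1{\ell_1}+\sum_{s=2}^j\ell_s^{-3/4}\Big)\le72c.\tag{9}$$

The last step uses $\sum_{s\ge2}\ell_s^{-3/4}\le3e^{-3\ell_1/4}\le1/\ell_1$.

Now stop $\Lambda_a$ as soon as $a$ is declared heavy, and let $Z_a$ be its final value. Each stopped process is a $\mathbb P_0$-martingale. So is the product of two distinct ones, because each observation changes at most one factor. Thus $\mathbb E_0Z_a=1$, and $\mathbb E_0Z_aZ_{a'}=1$ for $a\ne a'$.

By (8), $Z_a\le b^{1/4}$. The average $\bar Z$ of the $Z_a$ therefore has mean $1$ and variance at most $b^{1/4}/K$. By Cauchy–Schwarz,

$$\frac1K\sum_a\mathbb P_a(E,\ a\text{ is never heavy})\le\mathbb E_0[\bar Z\mathbf 1_E]\le\mathbb P_0(E)+\sqrt{\mathbb P_0(E)\,b^{1/4}/K}.$$

By (6), (7) and $\ell_1\le\ln b$, the quantity under the root is at most $320c\,b^{-3/4}\ln b\le320c$. Adding (9) gives

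$$\bar{\mathbb P}(E_1)\le72c+16c+\tfrac1{10}+\sqrt{320c}<\tfrac12.$$

This proves (5). The average regret under the prior is $\Omega(SD)$, so some instance has at least that regret. $\blacksquare$

### A.5. Proof of Thm. 5

Use $S$ independent epochs of $L=\lfloor T/S\rfloor$ rounds. Leftover rounds extend the last epoch and are ignored. Good arms have Bernoulli rewards with means in $[1/4,3/4]$, and all other arms have reward $0$. On this range, $\mathrm{kl}(p,p')\le6(p-p')^2$. We also use the standard inequality

$$\sum_\omega\Big(\sqrt{\mathbb P(\omega)}-\sqrt{\mathbb P'(\omega)}\Big)^2\le\mathrm{KL}(\mathbb P\|\mathbb P').\tag{10}$$

It implies that $\mathbb P'(B)\le2\mathbb P(B)+2\,\mathrm{KL}(\mathbb P\|\mathbb P')$ for every event $B$.

**The term $\sqrt{ST}$.** Give arm $2$ mean $1/2$ and arm $1$ mean $1/2\pm1/(8\sqrt L)$, with a fresh random sign in each epoch. The two laws of an epoch's observations have divergence at most $3/8$. By Pinsker's inequality, their total variation distance is below $1/2$. Every round then costs at least $1/(32\sqrt L)$, for a total of $\Omega(\sqrt{ST})$.

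**The remaining term.** Assume $\phi>0$, and set

$$\theta=(\phi/4)^{1/m},\qquad\epsilon=\sqrt{\theta k/L}.$$

Then $\phi\epsilon LS=\Theta(\phi^{1+1/(2m)}\sqrt{kST})$. If $\epsilon>\phi/(24\cdot2^m)$, then $\phi\epsilon LS=\phi\theta kS/\epsilon=O(Sk)$, and Thm. 4 already gives the claim. So assume $\epsilon\le\phi/(24\cdot2^m)$.

**The prior.** Let $n=\lfloor1/(2\epsilon)\rfloor$. In each epoch, draw $G$ uniformly among the sets of size $m$. Then draw $\mathbf x\in\{0,\dots,n\}^G$ with probability proportional to

$$2^{-\sum_{i\in G}(\max\mathbf x-x_i)}.$$

Arm $i\in G$ has mean $1/4+\epsilon x_i$.

Fix an epoch. Condition on the earlier history and on the learner's internal randomness, so that its decisions are functions of the epoch's observations. Let $\mathbf q$ be the distribution inherited from the previous round, or $\mathbf q(1)$ in the first epoch. We discard two events.

First, fewer than $\theta k$ arms have $q_i>1/(\theta k)$. The probability that all good arms are among them is at most $\theta^m=\phi/4$. Discard this event, and let $i$ be the first good arm with $q_i\le1/(\theta k)$. This choice does not depend on $\mathbf x$, and it gives

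$$q_i\epsilon^2L\le1.\tag{11}$$

Second, let $x^*$ be the largest of the other $m-1$ coordinates, and let $\xi=x_i-x^*$. The weight of $\mathbf x$ factors as

$$2^{-\sum_{j\in G\setminus\{i\}}(x^*-x_j)}\cdot f(\xi),\qquad f(\xi)=\begin{cases}2^{\xi}&\xi\le0,\\2^{-(m-1)\xi}&\xi>0.\end{cases}$$

Since $\sum_\xi f(\xi)\le3$, each value of $x^*$ carries total weight at most $3\cdot2^{m-1}$. The constant vectors alone carry weight $n+1$. Therefore

$$\Pr(x^*\in\{0,n\})\le\frac{3\cdot2^m}{n+1}\le6\cdot2^m\epsilon\le\frac\phi4.$$

Discard this event too. Given $G$ and the other coordinates, the law $\nu$ of $\xi$ now satisfies

$$\nu(\xi)\le2^{-|\xi|},\qquad\min\{\nu(1),\nu(-1)\}\ge2^{1-m}/3.\tag{12}$$

Let $\mathbb P_\xi$ and $R_\xi$ be the conditional law and the conditional regret of the epoch, given also $\xi$.

**Lemma 5.** *For every feasible $\xi$,*

$$\mathbb P_\xi(\text{no update in the epoch})\le\big(194+12(\xi-1)^2\big)\frac{4(R_1+R_{-1})}{\epsilon L}.$$

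*Proof.* Number the epoch's rounds $1,\dots,L$. Let $\Lambda_t$ be the likelihood ratio of $\mathbb P_{-1}$ to $\mathbb P_1$ after $t$ rounds. Call round $t$ *quiet* if none of the rounds $1,\dots,t$ is an update and $\Lambda_u\in[1/4,4]$ for all $u<t$.

Whether a round is quiet is determined before its query. The number $\tau$ of quiet rounds is therefore a stopping time. Put $w=\mathbb E_1\tau/L$.

Playing any arm other than $i$ costs at least $\epsilon$ under $\mathbb P_1$, and playing $i$ costs $\epsilon$ under $\mathbb P_{-1}$. Since $\Lambda_{t-1}\ge1/4$ in quiet rounds,

$$R_1+R_{-1}\ge\epsilon\sum_{t=1}^L\big[\mathbb P_1(\tau\ge t,\,i_t\ne i)+\mathbb P_{-1}(\tau\ge t,\,i_t=i)\big]\ge\frac{\epsilon Lw}4.\tag{13}$$

In each quiet round, arm $i$ is queried with probability $q_i$. By the chain rule and (11), the laws stopped at $\tau$ satisfy

$$\mathrm{KL}(\mathbb P_1^\tau\|\mathbb P_\xi^\tau)\le6(\xi-1)^2\epsilon^2q_i\,\mathbb E_1\tau\le6(\xi-1)^2w.\tag{14}$$

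If the epoch has no update, then the event

$$B=\{\tau=L\}\cup\{\Lambda_\tau\notin[1/4,4]\}$$

occurs. This event is determined at time $\tau$. By Markov's inequality, $\mathbb P_1(\tau=L)\le w$. On the second part of $B$ we have $(1-\sqrt{\Lambda_\tau})^2\ge1/4$, so (10) and (14) with $\xi=-1$ bound its $\mathbb P_1$-probability by $96w$. Hence $\mathbb P_1(B)\le97w$.

Applying (10) and (14) once more gives $\mathbb P_\xi(B)\le(194+12(\xi-1)^2)w$. The lemma follows from (13). $\square$

Average Lemma 5 over $\nu$. By (12), the second moment of $\xi$ is $O(1)$, and $R_1+R_{-1}=O\big(\sum_\xi\nu(\xi)R_\xi\big)$.

Now remove the conditioning and restore the two discarded events. Regret is nonnegative on every instance, so if $R^{(s)}$ denotes the average regret in epoch $s$,

$$\Pr(\text{no update in epoch }s)\le\frac\phi2+\frac{C\,R^{(s)}}{\epsilon L}.$$

The expected number of epochs without an update is at least $S-U=\phi S$. Summing over $s$ gives $\sum_sR^{(s)}\ge\phi\epsilon LS/(2C)$, as required. $\blacksquare$

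### A.6. Proof of Corollary 6

Thms. 4 and 5 give the lower bound under an expected budget. It remains to prove the upper bound under a hard budget.

The regret never exceeds $T$, which settles the case $T<Sk$ because $\Psi_k(b)\ge k$. For $U\ge2S$, apply Thm. 2. For $U<2S$ we have $b>T/(3S)$, and there are two possibilities.

- If the minimum in $\Psi_k(b)$ is attained at some $j\ge2$, then $S\Psi_k(b)\ge T/3$, and the bound $T$ suffices.
- Otherwise $\Psi_k(b)=k\log b\ge\frac k3\log(T/S)$, and Thm. 1 applies. $\blacksquare$

The threshold quoted in Section 1 follows because $\Psi_k(b)=O(k)$ exactly when $b=O(k/\log^*k)$. For sufficiency, take $j=\log^*b$. For necessity, we may assume $b>\sqrt k$. Then $\log^{(j)}b=O(1)$ forces $j\ge\log^*k-O(1)$, while $(j-1)b=O(k)$.
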